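# Three Recovery Visits Cost $p^{1/4}$, Four Cost a Constant: Worst-Case Width of Distribution-Free Bands for Latent Treatment-Effect Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction band for a new subject's latent treatment-effect curve must be calibrated on subjects whose own curves are unobserved. We determine the worst-case order of the resulting width inflation. Subjects are independent and identically distributed, innovations are Gaussian, and each arm lies in a known $p$-dimensional dictionary. Coverage is required under every random-effect law. Width is evaluated at Gaussian laws, relative to the known-parameter Gaussian band.

With no personal history and two or three recovery visits per calibration subject, the worst-case inflation has order $p^{1/4}$. The lower bound uses a finite grid and a large baseline shared by the arms. It applies to every band and every calibration size, and it persists if one arm is observed completely and the other once. Four recovery visits reduce the inflation to a constant depending only on the coverage level, for every dictionary and history length. The attaining band has finite-sample coverage; its width bounds are limits as the number of subjects grows.

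## 1 Introduction

Repeated randomization lets a study observe one person under both treatments. It does not reveal that person's whole effect curve. Anonymous (2027) handles this by giving each calibration subject a block of recovery visits, forming a confidence set for the subject's curve, and ranking the worst score in each set. The resulting band allows an arbitrary random-effect law. In the main reported comparison, it is about two to five and a half times as wide as a band calibrated on exact curves. Its least-squares recovery rules need a full-rank personal design, hence at least $2p$ visits for $p$ coefficients per arm. Its ridge rule needs a known bound on the coefficients instead.

We ask how much inflation is forced when subjects have too few visits to be recovered. We require coverage under every random-effect law and evaluate width when that law happens to be Gaussian. The reference is the known-parameter Gaussian band in Appendix B.1.1 of that paper. Table 1 gives the answer.

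Table 1: Worst-case limiting inflation with no personal history, over dictionaries of dimension at most $p$ on at most $N$ points. Constants depend only on the coverage level.

| Recovery visits | The visits determine | Inflation |
|---|---|---|
| 1 | Pointwise laws of each arm | $\infty$ |
| 2 or 3 | Pointwise laws and covariance of the effect | $\asymp\min\{p^{1/4},\sqrt{\log 2N}\}$ |
| 4 or more | Bivariate laws of the effect | $\asymp 1$ |

The main result is the lower bound in the middle row. We construct two laws under which each arm is the same Gaussian process. They also agree on the joint law of either complete arm and any single value of the other. Under the first law the supremum of the effect has order one. Under the second it has order at least $p^{1/4}$, with probability exceeding the error budget. Thus three visits can determine the exact covariance and still leave the Bonferroni width unimprovable in order. A fourth visit removes the dependence on dimension.

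The first row of the table is the familiar nonidentification of cross-arm dependence (Lei and Candès, 2021; Zhang and Richardson, 2025; Anonymous, 2027, Remark 1). Zheng et al. (2026) obtain valid latent regions without individual recovery and optimize power within their construction. Work on random coefficients characterizes when limited designs identify a law or its moments (Gaillac and Gautier, 2021; Hermann and Holzmann, 2021; Botosaru and Powell, 2026). Lai and Robbins (1976) maximize the expected maximum when only univariate marginals are fixed. Our question also fixes the covariance and every three-visit law, and compares all valid bands with the Gaussian band. We know of no earlier sharp order for this comparison.

Several tools are borrowed. Hiding a perturbation by making its Fourier transform vanish on observed directions is standard in Cramér–Wold problems (Bélisle et al., 1997). Here the perturbation must also move substantial probability far from the center while keeping the law nonnegative. We arrange this using the zero-bias transform of Goldstein and Reinert (1997). The upper bounds maximize over a confidence set, as in Berger and Boos (1994). The four-visit constant then follows from the majorizing measure theorem of Talagrand (1987).

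## 2 Targets and methods

### 2.1 Model and inferential target

Let $\mathcal U$ be a compact metric space, possibly finite. The known dictionary $b:\mathcal U\to\mathbb R^p$ is continuous and nowhere zero, and its values span $\mathbb R^p$. A subject has coefficients $\beta=(\beta_0,\beta_1)\sim P$, arm curves $f_a(u)=b(u)^\top\beta_a$, and latent effect $\tau=f_1-f_0$. Visit $t$ records $(A_t,U_t,Y_t)$, where

$$Y_t=f_{A_t}(U_t)+\sigma Z_t. \tag{1}$$

The $Z_t$ are independent standard normals and $\sigma>0$. Unless stated otherwise, the pairs $(A_t,U_t)$ are drawn independently from a known law with full support on $\{0,1\}\times\mathcal U$. Coefficients, designs and innovations are mutually independent. Write $\theta=(P,\sigma)$.

There are $m$ independent calibration subjects, each with $h$ history visits and $r$ recovery visits. An independent future subject from the same model supplies only a history $H$ of $h$ visits. A band $\mathcal C$ assigns an interval to each $u$ using these observations and, if desired, independent randomization.

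Fix $\alpha\in(0,1)$. A band is *valid at $\theta$* if the future subject's effect satisfies

$$\mathbb P_\theta\{\tau(u)\in\mathcal C(u)\text{ for all }u\}\ge1-\alpha .$$

It is *distribution-free* if it is valid at every $\theta$. Throughout, $c_\alpha$ and $C_\alpha$ are positive constants depending only on $\alpha$.

### 2.2 The Gaussian reference band

Call $\theta$ Gaussian if $P$ is Gaussian with positive definite covariance. For such $\theta$, let $c_H(u)$ and $s_H(u)$ be the conditional mean and standard deviation of $\tau(u)$ given $H$. Let $q_H$ be the conditional $(1-\alpha)$-quantile of $\sup_u|\tau(u)-c_H(u)|/s_H(u)$. Define

$$\mathcal O^\theta_\rho(u)=[c_H(u)\pm\rho\,q_Hs_H(u)],\qquad R_\theta=\sup_u\frac{|\tau(u)-c_H(u)|}{q_Hs_H(u)}. \tag{2}$$

The reference band is $\mathcal O^\theta_1$.

The *inflation at $\theta$* is the infimum of those $\rho$ for which some sequence of distribution-free bands satisfies

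$$\mathbb P_\theta(\mathcal C_m\subseteq\mathcal O^\theta_\rho)\to1\qquad(m\to\infty).$$

For $h=0$, let $I_r(p,N)$ be its supremum over design laws, Gaussian $\theta$, and dictionaries of dimension at most $p$ on at most $N$ points. We allow $N=\infty$.

### 2.3 Calibration without individual recovery

Let $\mu_\theta$ be the law of one calibration record and $\widehat\mu$ the empirical law. Fix continuous functions $\varphi_j$ on the record space, bounded by one, that determine weak convergence. Put

$$d(\mu,\mu')=\sum_{j\ge1}2^{-j}\Big|\int\varphi_j\,d(\mu-\mu')\Big|,\qquad \eta_m=m^{-1/4},\qquad \Theta_m=\{\theta:d(\widehat\mu,\mu_\theta)<\eta_m\}.$$

Fix a dense sequence of Gaussian parameters. Let $\widehat\vartheta$ be its first member in $\Theta_m$, or its first term if no member qualifies. Holding $\widehat\vartheta$ fixed, set

$$\widehat\rho=\sup_{\theta\in\Theta_m}\big\{(1-\alpha+\eta_m)\text{-quantile of }R_{\widehat\vartheta}\text{ under }\theta\big\},\qquad \mathcal C_m=\mathcal O^{\widehat\vartheta}_{\widehat\rho}. \tag{3}$$

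The supremum includes non-Gaussian laws. We take $\widehat\rho=\infty$ if $\eta_m\ge\alpha$; otherwise an empty supremum is zero.

### 2.4 An additive example

The lower bound uses $k$ covariates with $L$ levels each. Let $\mathcal U=\{1,\dots,L\}^k$, and let $V$ be the span of the functions $e_{ij}(u)=\mathbb 1\{u_i=j\}$. The dictionary is any basis of $V$. For every $i$, the sum $\sum_je_{ij}$ is the constant function $\mathbf 1$.

Let $\gamma$ be the nondegenerate Gaussian law on $V$ of

$$\xi_0\mathbf 1+\epsilon\sum_{i,j}\xi_{ij}e_{ij}, \tag{4}$$

where the $\xi$'s are independent standard normals and $\epsilon$ is small. The Gaussian effect will have law $\gamma*\gamma$.

The competing law includes effects in which the $L$ small coefficients of each covariate are replaced by one spike of size about $\epsilon\sqrt L$. A typical point of $\mathcal U$ meets few spikes. Some point, however, meets every positive spike. Appendix A chooses the parameters and hides this replacement exactly.

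## 3 Coverage and width guarantees

On a finite grid, write $W(\mathcal C)$ for the average length of $\mathcal C(u)$ over $u$.

**Theorem 1 (One visit in one arm).** *For every sufficiently large $p$, there are a grid of at most $\exp(C_\alpha\sqrt p)$ points, a dictionary of dimension at most $p$, a nondegenerate Gaussian law $P$, and a law $P'$ with the following properties.*

*(a) For every $u$, each of the pairs $(f_0,f_1(u))$ and $(f_1,f_0(u))$ has the same law under $P'$ as under $P$.*

*(b) With $h=0$, the reference band under $P$ has width at most $9/\alpha$.*

*(c) Let $h=0$, and let $m$ and $\sigma>0$ be arbitrary. Suppose each calibration subject has a bounded number of visits, with some arm visited at most once. Visits may be chosen adaptively from past observations. Then every band valid at $(P',\sigma)$ satisfies*

$$\mathbb E_{(P,\sigma)}W(\mathcal C)\ge c_\alpha p^{1/4}.$$

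Every design with at most three visits satisfies the condition in (c). The band may know $P$, $P'$ and $\sigma$, and may have any center and shape.

In particular, the theorem covers Theorem 2 of Anonymous (2027) with any recovery sets that are valid under $P'$. That guarantee conditions on the fitting sample and does not tie its law to the calibration law, so the fitting sample acts as independent randomization.

The proof, in Appendix A, first constructs a signed measure on effects whose negative part is dominated by $\gamma$. It then expresses this measure through fourth derivatives and assigns two derivatives to each arm. This makes the perturbation invisible. A large shared baseline keeps the perturbed law nonnegative.

**Theorem 2 (Matching upper bounds).** *In the model of Section 2.1, let $h\ge0$ and $r\ge2$. The band (3) is distribution-free for every $m$. At every Gaussian $\theta$,*

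$$\mathbb P_\theta(\mathcal C_m\subseteq\mathcal O^\theta_\rho)\to1,\qquad 
\rho=\begin{cases}C_\alpha\min\{p^{1/4},\sqrt{\log 2|\mathcal U|}\},& r=2,3,\\ C_\alpha,& r\ge4.\end{cases}$$

*The limit is taken as $m\to\infty$ with the model fixed.*

Appendix B gives the proof.

**Corollary 1 (Worst-case inflation without history).** *For all $p,N\ge1$,*

$$I_1(p,N)=\infty,\qquad I_2(p,N)\asymp I_3(p,N)\asymp\min\{p^{1/4},\sqrt{\log2N}\},$$

*and $1\le I_r(p,N)\le C_\alpha$ for $r\ge4$. The implied constants depend only on $\alpha$.*

*Proof.* Theorem 2 gives the upper bounds. For the lower bounds, note that $\mathcal O_\rho^\theta$ is deterministic when $h=0$. If it contains distribution-free bands with probability tending to one, then it is valid at every $\theta'$ with $\mu_{\theta'}=\mu_\theta$. Taking $\theta'=\theta$ gives $\rho\ge1$.

For $r=2,3$, use Theorem 1 with dimension bound $p'=\lfloor\min\{p,(\log N/C_\alpha)^2\}\rfloor$. Applying (b) and (c) to $\mathcal O_\rho^\theta$ gives $9\rho/\alpha\ge c_\alpha(p')^{1/4}$. If $p'$ is too small for that theorem, the bound $\rho\ge1$ suffices.

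For $r=1$, take one grid point and standard normal arms with correlation $1-t$. Independent arms give the same record law, so $\rho\ge t^{-1/2}$. Let $t\downarrow0$. ∎

## 4 Discussion

Recovering a subject and calibrating a population have different visit requirements. Least-squares recovery needs $2p$ visits. Constant-factor calibration at a Gaussian law needs four, because some subjects then reveal both arms at or near the same two locations. Additional visits in one arm cannot replace the second visit in the other.

Two features of the example are needed. Its grid must have $\exp(\Omega(\sqrt p))$ points, by Theorem 2. Its arms must also fluctuate much more than their difference. Otherwise the comparison inequality in Appendix B, applied to each arm separately, gives a constant factor from two visits. Anonymous (2027) notes that large common arm modes obstruct one particular recovery bound; Theorem 1 shows that they can obstruct every method. We have not quantified the baseline scale used in the construction.

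The band (3) establishes attainability. We give no rate in $m$ or efficient implementation, and the constants do not predict numerical gains in small dictionaries. Its guarantee uses independent subjects and a common Gaussian innovation law, whereas the recovery-set theorem allows exchangeable subjects and any valid recovery sets. The sharp order for $h>0$ and $r\le3$ remains open. So does the question whether $\sup_pI_r(p,\infty)$ tends to one as $r\to\infty$.

## A Lower-bound details

### A.1 Parameters and notation

In the example of Section 2.4, set

$$\delta=\frac{1-\alpha}{14},\quad \ell=\log L,\quad k=\Big\lceil\frac{5L}{\delta^2\ell^2}\Big\rceil,\quad \epsilon=\frac1{k\sqrt\ell},\quad \omega=(1+\delta)\epsilon\sqrt L .$$

Limits below are as $L\to\infty$, and the meaning of "large $L$" depends only on $\alpha$. We have

$$\omega\to0,\qquad k\epsilon^2\to0,\qquad k\omega=(1+\delta)\sqrt{L/\ell},\qquad k\omega^2/\ell\le2\delta^2/5. \tag{5}$$

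The Gaussian maximal inequality gives

$$\mathbb E_\gamma\|f\|_\infty\le1+\epsilon k\sqrt{2\log2L}\le3. \tag{6}$$

Define two laws on $\mathbb R^L$:

- Under $S$, one uniformly chosen coordinate equals $\pm\omega$ with a fair sign, and the others vanish.
- Under $G$, the coordinates are independent copies of $\epsilon Z$, where $Z$ is standard normal conditioned on $|Z|\le L^{1/4}$.

For $F\in\{S,G\}$, let $\mathbf F$ be the law on $V$ of $\sum_{i,j}x_{ij}e_{ij}$, where the $k$ rows of $x$ are independent with law $F$. Let $F_0$ be the law of one coordinate under $F$. Let $F_1$ be the measure on $\mathbb R$ with density

$$x\mapsto\int_{y>x}y\,F_0(dy).$$

This is the unnormalized zero-bias transform. It is nonnegative and symmetric, is supported in the convex hull of the support of $F_0$, and has mass equal to the variance of $F_0$. With Fourier kernel $e^{\mathrm itx}$, Fubini's theorem gives

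$$t\widehat F_1(t)=-\widehat F_0'(t). \tag{7}$$

In particular, $S_1/v$ is uniform on $[-\omega,\omega]$, where $v=\omega^2/L=(1+\delta)^2\epsilon^2$.

We identify measures on $\mathbb R$ with measures on the line $\mathbb R\mathbf 1\subset V$. Products and powers of measures denote convolutions. Define the compactly supported signed measure

$$\nu=\frac1v\Big\{G_0^{k-1}G_1\mathbf S-S_0^{k-1}S_1\mathbf G+S_0^{k-1}G_0^{k-1}(S_1G_0-G_1S_0)\Big\}. \tag{8}$$

### A.2 Exact cancellation

Write $\partial_{ij}$ for differentiation on $V$ in direction $e_{ij}$. Call $\partial_{ij}\partial_{il}$ a *pair operator* if $j\ne l$. At any point $u$, at least one of its two directions vanishes.

**Lemma 1 (Fourth-derivative representation).** *There are finitely many pair operators $D_n,D_n'$ and real compactly supported distributions $T_n$ on $V$ such that $\nu=\sum_nD_nD'_nT_n$.*

*Proof.* By the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1), the Fourier transforms of compactly supported distributions are exactly the entire functions bounded by $C(1+|z|)^Ce^{C|\operatorname{Im}z|}$ for some $C$. Call such functions admissible. They form a ring closed under differentiation.

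First consider one covariate. For $F\in\{S,G\}$ and $z\in\mathbb C^L$, put

$$\Psi(z)=\widehat F(z)-\widehat F_0\Big(\sum_jz_j\Big)-\widehat F_1\Big(\sum_jz_j\Big)\sum_{j<l}z_jz_l .$$

This function is even and admissible. It vanishes on each coordinate axis. On axis $j$, the derivative $\partial_l\widehat F$ vanishes for $l\ne j$, by sign symmetry. Hence (7) shows that $\partial_l\Psi$ also vanishes on that axis.

Apply, successively in every coordinate, the identity

$$\Psi=\Psi|_{z_j=0}+z_j(\partial_j\Psi)|_{z_j=0}+z_j^2\int_0^1(1-s)(\partial_j^2\Psi)(\ldots,sz_j,\ldots)\,ds .$$

Each coefficient is admissible, and operations in different coordinates commute. We obtain $\Psi=\sum_{\kappa\in\{0,1,2\}^L}z^\kappa\Psi_\kappa$ with admissible $\Psi_\kappa$.

Every term with $|\kappa|\le3$ vanishes, for the following reasons:

- If $\kappa_j=2$ for some $j$, then $\Psi_\kappa$ is obtained from the restriction to axis $j$ of $\Psi$, or of one $\partial_l\Psi$ with $l\ne j$. These restrictions are zero.
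- Otherwise $\Psi_\kappa$ is a derivative at the origin in distinct coordinates. Orders zero and two vanish by the axis identities. Orders one and three vanish by evenness.

Each remaining monomial is divisible by $z_j^2z_l^2$, $z_j^2z_lz_n$ or $z_jz_lz_nz_o$, with distinct indices. Each of these has the form $(z_jz_l)(z_{j'}z_{l'})$ with $j\ne l$ and $j'\ne l'$.

Now let $\lambda$ be a frequency on $V$. Write $\lambda_{ij}=\lambda(e_{ij})$ and $\lambda_*=\lambda(\mathbf 1)$, so $\sum_j\lambda_{ij}=\lambda_*$ for every $i$. In the admissible ring, let $\mathcal J$ be the ideal generated by

$$\lambda_{ij}\lambda_{il}\lambda_{i'j'}\lambda_{i'l'},\qquad j\ne l,\quad j'\ne l'.$$

Put $Q_i=\sum_{j<l}\lambda_{ij}\lambda_{il}$. We have shown that the Fourier transform of row $i$ is congruent to $\widehat F_0(\lambda_*)+\widehat F_1(\lambda_*)Q_i$ modulo $\mathcal J$. Since $Q_iQ_{i'}\in\mathcal J$, multiplying over rows gives

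$$\widehat{\mathbf F}(\lambda)\equiv\widehat F_0(\lambda_*)^k+\widehat F_0(\lambda_*)^{k-1}\widehat F_1(\lambda_*)\sum_iQ_i\pmod{\mathcal J}.$$

Substitute this into (8). The multiples of $\sum_iQ_i$ cancel between the first two terms, and the third term cancels what remains. Thus $\widehat\nu\in\mathcal J$. Inverting the transform and taking real parts proves the lemma. ∎

### A.3 Control of the negative part

Let $g$ be the $N(0,1-\delta)$ law on $\mathbb R\mathbf 1$. Convolve the three terms of (8) with $g$, in order, and write

$$g\nu=\nu_S-\nu_G+\nu_C .$$

The measures $\nu_S$ and $\nu_G$ are nonnegative. We use the same symbol for a measure and its density.

**Lemma 2 (Domination).** *The mass of $\nu_S$ tends to $(1+\delta)^{-2}$. For large $L$,*

$$\nu_G\le\frac{1+o(1)}{1-\delta}\,\gamma,\qquad \nu_C\ge0 .$$

*Proof.* The mass of $\nu_S$ is $\operatorname{Var}(G_0)/v$, which has the stated limit.

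*The measure $\nu_G$.* The moment generating function of $S_0$ is $M_S(t)=1+(\cosh y-1)/L$, where $y=\omega t$. It is at most $e^{y^2/\ell}$. For $|y|\ge\ell$, this follows from $M_S(t)\le e^{|y|}$. For $|y|\le\ell$, monotonicity of $(\cosh y-1)/y^2$ in $|y|$ gives $M_S(t)\le1+y^2/\ell^2$.

Let $Y$ have law $S_0^{k-1}S_1/v$. By (5), for large $L$,

$$\mathbb Ee^{tY}\le\exp\{t^2(k\omega^2/\ell+\omega^2/2)\}\le e^{\delta^2t^2/2}.$$

Taking $t=Z/\sqrt\delta$ for an independent standard normal $Z$ and averaging gives $\mathbb Ee^{Y^2/(2\delta)}\le(1-\delta)^{-1/2}$.

Let $\phi$ be the standard normal density. The inequality $x^2\le(x-y)^2/(1-\delta)+y^2/\delta$ implies

$$g(x-y)\le(1-\delta)^{-1/2}e^{y^2/(2\delta)}\phi(x).$$

Therefore $gS_0^{k-1}S_1/v\le\phi/(1-\delta)$. Also, $\mathbf G$ is at most $\mathbb P(|Z|\le L^{1/4})^{-kL}=1+o(1)$ times the law of the sum $\epsilon\sum\xi_{ij}e_{ij}$ in (4). Convolving these two bounds proves the claim for $\nu_G$.

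*The measure $\nu_C$.* It suffices to show that $gS_1G_0\ge gG_1S_0$. The moment generating function of $G_0$ is

$$M_G(t)=e^{\epsilon^2t^2/2}\,\frac{\mathbb P(|Z+\epsilon t|\le L^{1/4})}{\mathbb P(|Z|\le L^{1/4})}.$$

The numerator decreases for $t>0$. Together with the support bound, this gives

$$M_G'(t)/M_G(t)\le\min\{\epsilon^2t,\epsilon L^{1/4}\}.$$

On the other hand, for $y=\omega t>0$,

$$\frac{M_S'(t)}{M_S(t)}=\frac{\omega\sinh y}{L-1+\cosh y}\ge\frac{\omega\sinh y}{L+\sinh y}\ge\frac{\omega y}{L+y}.$$

If $y\le\delta L$, the last expression is at least $(1+\delta)\epsilon^2t$. Otherwise it is at least $\delta\epsilon\sqrt L\ge(1+\delta)\epsilon L^{1/4}$ for large $L$. Hence

$$\frac{M_S'(t)M_G(t)}t\ge(1+\delta)\frac{M_G'(t)M_S(t)}t . \tag{9}$$

Symmetry and continuity extend (9) to all real $t$. By (7), its two fractions are the Laplace transforms of $S_1G_0$ and $G_1S_0$.

Both measures are supported in $[-2\omega,2\omega]$. For any nonnegative measure $F$ on this interval,

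$$(gF)(x)=g(x)\int e^{xy/(1-\delta)}\,e^{-y^2/\{2(1-\delta)\}}\,F(dy).$$

Since $\omega\to0$, the last exponential lies in $[(1+\delta)^{-1},1]$ for large $L$. Applying (9) at $t=x/(1-\delta)$ proves the claim. ∎

### A.4 The two-arm laws

Choose a smooth compactly supported function $\chi$ on $V$ with $0\le\chi\le\gamma$ and $\int\chi\ge1-\delta$. For $\Lambda\ge1$, put $\gamma_\Lambda(f)=\Lambda^{-\dim V}\gamma(f/\Lambda)$, and define $\chi_\Lambda$ in the same way. The Gaussian law in Theorem 1 has density

$$P(f_0,f_1)=\gamma_\Lambda(f_0)\,(\gamma*\gamma)(f_1-f_0). \tag{10}$$

Let $\Pi$ be $\chi*\nu_S$ normalized to have mass one.

**Lemma 3 (Invisible perturbation).** *For large $L$, and then large $\Lambda$, there is a law $P'$ satisfying Theorem 1(a) under which the law of $\tau$ is at least $\frac{1+\alpha}2\,\Pi$.*

*Proof.* With $T_n$ from Lemma 1, put $\psi_n=g*\chi*T_n$. Define

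$$\Delta(f_0,f_1)=\sum_nD_n^{(0)}D_n'^{(1)}\big[\chi_\Lambda(f_0)\,\psi_n(f_1-f_0)\big],$$

where superscript $(a)$ means differentiation in $f_a$.

The function $\chi*T_n$ is smooth and compactly supported. Each derivative of $\psi_n$ is therefore bounded in absolute value by a constant times $g*\gamma$. This Gaussian law has covariance at most that of $\gamma*\gamma$, so its density is at most a constant times $\gamma*\gamma$. In particular, all derivatives of the bracketed functions are integrable.

Consider a bounded measurable function of $(f_0(u),f_1)$. One of the two directions in $D_n$ vanishes at $u$. The test function is constant under translation of $f_0$ in that direction, while the $n$th term of $\Delta$ integrates to zero along it. Thus the test function has integral zero against $\Delta$. The same argument with $D_n'$ applies to functions of $(f_0,f_1(u))$. Consequently

$$P'=P+(1-2\delta)\Delta$$

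has mass one and the marginals required in (a).

It remains to prove nonnegativity. By the product rule and Lemma 1,

$$\Delta(f_0,f_1)=\chi_\Lambda(f_0)\,(\chi*g*\nu)(f_1-f_0)+E(f_0,f_1),$$

where every term of $E$ contains at least one derivative of $\chi_\Lambda$. These derivatives are bounded in absolute value by a constant times $\gamma_\Lambda/\Lambda$. Hence $|E|\le K_LP/\Lambda$, with $K_L$ independent of $\Lambda$.

Using Lemma 2, $\chi\le\gamma$ and $\chi_\Lambda\le\gamma_\Lambda$, we obtain

$$P'\ge(1-2\delta)\chi_\Lambda(f_0)(\chi*\nu_S)(f_1-f_0)+\Big\{1-\frac{(1-2\delta)(1+o(1))}{1-\delta}-\frac{K_L}\Lambda\Big\}P .$$

The expression in braces is positive for large $L$ and then large $\Lambda$. Thus $P'$ is a probability law. For large $L$, the first term has mass at least

$$(1-2\delta)(1-\delta)^2(1+\delta)^{-2}-o(1)\ge1-7\delta=\frac{1+\alpha}2 .$$

Its effect marginal is proportional to $\Pi$. ∎

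### A.5 Proof of Theorem 1

Lemma 3 gives (a). Under (10), the effect is centered and has constant variance. By (6), $\mathbb E\|\tau\|_\infty\le3\sqrt2$. The reference half-width is the $(1-\alpha)$-quantile of $\|\tau\|_\infty$, so Markov's inequality gives (b).

For (c), we first bound the width of a fixed band. Under $\Pi$,

$$\tau=w+\omega\sum_{i=1}^kB_ie_{iJ_i},$$

where the $B_i$ are independent fair signs and the $J_i$ are independent uniform levels. The remainder $w$ is a random constant with second moment at most two, plus a draw from $\chi/\!\int\!\chi$. By (6), $\mathbb E\|w\|_\infty\le5$. At any fixed point the spike sum has variance $kv\to0$. Thus the grid average of $|\tau|$ has expectation at most six.

Define a random grid point $u^*$ as follows. If $B_i=1$, set $u_i^*=J_i$. If $B_i=-1$, choose $u_i^*$ uniformly among the other levels. Then $u^*$ is uniform on $\mathcal U$, and

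$$\tau(u^*)=w(u^*)+\omega\,\#\{i:B_i=1\}.$$

Put $M=k\omega/3$, which tends to infinity by (5). The law of large numbers gives

$$\eta:=\max\{\Pi(\tau(u^*)<M),\,6/\sqrt M\}\to0 .$$

Let a fixed band $\mathcal C$ have coverage $\pi(\mathcal C)$ under $\Pi$. Since $u^*$ is uniform, its upper endpoint is at least $M$ on a fraction at least $\pi(\mathcal C)-\eta$ of the grid. If $\pi(\mathcal C)>\eta$, Markov's inequality shows that the band also contains a curve $\tau^\circ$ whose average absolute value is at most $\sqrt M$. Wherever the upper endpoint is at least $M$, the width is at least $M-|\tau^\circ(u)|$. Therefore

$$W(\mathcal C)\ge M\{\pi(\mathcal C)-\eta\}-\sqrt M . \tag{11}$$

This inequality is trivial when $\pi(\mathcal C)\le\eta$.

Now let $\mathcal C$ be a data-dependent band. The density of the calibration data is a product of design factors and subject-level outcome densities at the realized designs. The design factors do not involve the latent law. By (a), the outcome densities agree under $P$ and $P'$. Hence $\mathcal C$ has the same distribution under both laws.

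Since $h=0$, the band is independent of the future subject. Validity at $(P',\sigma)$ and Lemma 3 give

$$\frac{1+\alpha}2\,\mathbb E\{1-\pi(\mathcal C)\}\le\alpha,\qquad\text{so}\qquad \mathbb E\pi(\mathcal C)\ge\frac{1-\alpha}{1+\alpha}.$$

Averaging (11) and using (5) yields $\mathbb EW(\mathcal C)\ge c_\alpha\sqrt{L/\ell}$ for large $L$.

Finally,

$$\dim V\le kL\le\frac{10L^2}{\delta^2\ell^2},\qquad \log|\mathcal U|=k\ell\le\frac{10L}{\delta^2\ell}.$$

Given large $p$, take the largest $L$ for which the first upper bound is at most $p$. Then $L/\ell\asymp\sqrt p$, which gives both the grid size and (c). ∎

## B Upper-bound details

Say that $P'$ *matches $P$ to order $n$* if every collection of at most $n$ values $f_a(u)$ has the same joint law under both.

### B.1 Limits of compatible laws

**Lemma 4 (Compactness).** *Suppose $h+r\ge2$ and $\mu_{(P_n,\sigma_n)}\to\mu_{(P,\sigma)}$ weakly. Every subsequence has a further subsequence along which $\sigma_n\to\sigma$ and $P_n\to P'$ weakly, where $P'$ matches $P$ to order $h+r$.*

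*Proof.* The first outcome is tight, and $\mathbb P(|Y_1|\le x)\le x/\sigma_n$. Thus $\sigma_n$ is bounded, and $f_{A_1}(U_1)$ is tight.

Full support and spanning make the design Gram matrix positive definite. Since $b$ is bounded, there is $c>0$ such that

$$\mathbb P\{|f_{A_1}(U_1)|\ge c\|\beta\|_2\mid\beta\}\ge c\qquad\text{for every }\beta .$$

Hence $(P_n)$ is tight.

Any subsequential limit $(P',\sigma')$, with $\sigma'\ge0$, has record law $\mu_{(P,\sigma)}$. Given the design, its outcome characteristic function is

$$e^{-\sigma'^2\|x\|_2^2/2}\;\mathbb E_{P'}\exp\Big\{\mathrm i\sum_tx_tf_{a_t}(u_t)\Big\}.$$

Continuity and full support make this equal to its counterpart under $(P,\sigma)$ at every design. Take the first two design points identical and $x=(1,-1,0,\dots,0)$. This gives $\sigma'=\sigma$. Dividing out the Gaussian factor proves the matching claim. ∎

### B.2 Suprema under matching laws

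For a bounded set $T\subset\mathbb R^p$, write $w(T)=\mathbb E\sup_{t\in T}t^\top Z$, where $Z\sim N(0,I_p)$. We use two published inequalities, each with an absolute constant $C$.

- **Sudakov's inequality.** For every $x>0$, the set $T$ has an $x$-net whose size $n$ satisfies $x\sqrt{\log n}\le Cw(T)$ (Vershynin, 2018, Theorem 7.4.1).
- **Talagrand's comparison inequality.** If a separable centered process satisfies $\|X_t-X_{t'}\|_{\psi_2}\le K\|t-t'\|_2$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm, then $\mathbb E\sup_{t\in T}X_t\le CKw(T)$ (Talagrand, 1987; Vershynin, 2018, Section 8.6).

**Lemma 5 (Expected score).** *Let $\theta=(P,\sigma)$ be Gaussian, and let $P'$ match $P$ to order $h+r$. Then $\mathbb E_{(P',\sigma)}R_\theta\le B$, where*

$$B=\begin{cases}C_\alpha\min\{p^{1/4},\sqrt{\log2|\mathcal U|}\},&r=2,3,\\ C_\alpha,&r\ge4.\end{cases}$$

*Proof.* Condition on the history design. Under $\theta$, let $\zeta_H$ and $\Sigma_H$ be the conditional mean and covariance of $\zeta=\beta_1-\beta_0$ given $H$. The mean is affine in the history outcomes. The positive definite matrix $\Sigma_H$, and hence $s_H$ and $q_H$, depend only on the design. Write

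$$X_u=\frac{\tau(u)-c_H(u)}{s_H(u)}=t_u^\top\xi,\qquad \xi=\Sigma_H^{-1/2}(\zeta-\zeta_H),\qquad t_u=\frac{\Sigma_H^{1/2}b(u)}{s_H(u)} .$$

Each $t_u$ is a unit vector, and $\xi$ is standard normal under $\theta$.

Put $T=\{\pm t_u\}$ and $w=w(T)\ge\sqrt{2/\pi}$. Gaussian concentration gives $w\le q_H+\sqrt{2\log\{1/(1-\alpha)\}}$. Also, $q_H$ is at least the $(1-\alpha/2)$ normal quantile. Therefore

$$w\le C_\alpha q_H. \tag{12}$$

Now work under $(P',\sigma)$ with $r\ge2$. Each $X_u$ involves $h+2$ latent values and the independent history innovations. It is therefore still standard normal. For any $n$ standard normal variables, regardless of dependence, the expected maximum absolute value is at most $\sqrt{2\log2n}$. This gives the bound involving $|\mathcal U|$.

Every coordinate of $\beta$ is a linear combination of latent values. Matching to order two thus preserves the first two moments of $\beta$, so $\mathbb E\|\xi\|_2^2=p$. Approximating $T$ by a Sudakov $x$-net gives

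$$\mathbb E\sup_u|X_u|\le C(1+w/x)+x\sqrt p .$$

At $x=p^{-1/4}$, this is at most an absolute constant times $wp^{1/4}$.

If $r\ge4$, each pair $(X_u,X_{u'})$ involves at most $h+4$ latent values and keeps its Gaussian law. Hence $(t-t')^\top\xi\sim N(0,\|t-t'\|_2^2)$ for all $t,t'\in T$. Talagrand's inequality gives $\mathbb E\sup_u|X_u|\le Cw$.

In each case, divide by $q_H$, use (12), and average over the history design. ∎

### B.3 Proof of Theorem 2

For each fixed value of $\widehat\vartheta$, the cutoff in (3) is lower semicontinuous in the data, because the constraints are open. The band is therefore measurable.

*Coverage.* At any $\theta$, we have $\mathbb E_\theta d(\widehat\mu,\mu_\theta)\le m^{-1/2}$. Thus the event $E_m=\{\theta\in\Theta_m\}$ has probability at least $1-\eta_m$. If $\eta_m<\alpha$, then on $E_m$ the conditional miscoverage given the calibration data is at most $\alpha-\eta_m$, by (3). Total miscoverage is at most $\alpha$. If $\eta_m\ge\alpha$, the band is the whole line.

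*Width.* Let $\theta=(P,\sigma)$ be Gaussian. On $E_m$, every member of $\Theta_m$ has record law within $2\eta_m$ of $\mu_\theta$. Openness also ensures that $\widehat\vartheta\in\Theta_m$ on this event.

A weak limit of Gaussian laws is Gaussian, and their means and covariances converge. A Gaussian law matching $P$ to order two equals $P$. Lemma 4 therefore shows that $\widehat\vartheta\to\theta$ along every sequence of samples in $E_m$.

The quantities $c_H(u)$, $s_H(u)$ and $q_H$ are jointly continuous in the Gaussian parameter, the history and $u$. For $q_H$, this holds because it is a quantile of a continuously varying norm of a standard normal vector. Thus $R_\vartheta$ is jointly continuous in $\vartheta$, $\beta$ and $H$.

Put $\rho_0=2B/\alpha$, with $B$ from Lemma 5. Suppose that, for infinitely many $m$, some sample in $E_m$ has $\widehat\rho>\rho_0$. Then there are parameters $\vartheta_m\to\theta$ and $\theta_m$ with $\mu_{\theta_m}\to\mu_\theta$ such that

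$$\mathbb P_{\theta_m}(R_{\vartheta_m}>\rho_0)>\alpha-\eta_m .$$

By Lemma 4, a subsequence of $\theta_m$ converges to $(P',\sigma)$, where $P'$ matches $P$ to order $h+r$. Continuity and the portmanteau theorem give $\mathbb P_{(P',\sigma)}(R_\theta\ge\rho_0)\ge\alpha$. Lemma 5 and Markov's inequality bound the same probability by $\alpha/2$, a contradiction.

Hence $\widehat\rho\le\rho_0$ on $E_m$ for all large $m$. Since $\widehat\vartheta\to\theta$ in probability, continuity and compactness of $\mathcal U$ give

$$\mathbb P_\theta(\mathcal C_m\subseteq\mathcal O^\theta_{2\rho_0})\to1 .$$

This is the stated bound after renaming the constant. ∎
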